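\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage[comma,numbers,square,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bK}{\mathbf{K}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}\newcommand{\cV}{\mathcal{V}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Exact Conditions for Local Mode Dependent Decentralized $H_\infty$ Control, Scalable under Local Mode Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
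\maketitle

\begin{abstract}
This paper treats robust $H_\infty$ control of $N$ interconnected Markovian jump subsystems when each controller measures only the state and mode of its own subsystem. Disturbances and uncertainties may depend causally on all modes. We show that finite-order linear controllers exist if and only if some member of an explicit family of linear matrix inequalities (LMIs) is feasible. Suppose further that the subsystems have bounded size, their modes interact at bounded rates over a graph of bounded degree, and the prescribed level is attainable with a fixed robustness margin. Then $O(N)$ LMIs of bounded size and $N$ scalar convex constraints suffice, although there may be exponentially many global modes. For static gains we give an exact nonconvex condition. Under corresponding hypotheses and norm bounds on the data, it is solved by $O(N^2\log N)$ LMI problems of bounded size. Without a bound on the number of local modes, static design is NP-hard even at a fixed margin.
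\end{abstract}

\section{Introduction}
Power networks and other large-scale plants consist of many units whose parameters change abruptly through failures, repairs and changes of load. A common model is a set of interconnected linear subsystems whose operation modes jointly form a Markov process, called the global mode. When every controller knows the global mode and the uncertainties obey integral quadratic constraints (IQCs), decentralized robust stabilization has necessary and sufficient conditions~\cite{Ugrinovskii2005,Li2007}.

Broadcasting the global mode is often impractical. This led Xiong, Ugrinovskii and Petersen~\cite{Xiong2009} to local mode dependent controllers. Zhuansun and Xiong~\cite[Theorem 1]{Zhuansun2013} extended their method to $H_\infty$ control: global mode dependent gains are made robust to an artificial input uncertainty and then averaged over the stationary distribution. For stabilization, Ma et al.~\cite{Ma2013} removed the averaging rule and admitted neighboring modes. These results share three limitations. They are only sufficient. They contain nonconvex rank constraints. They also require matrix variables for every global mode, and $N$ subsystems with two modes each can have $2^N$ global modes.

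Related work on clustered or hidden modes gives sufficient design conditions~\cite{doVal2002,Stadtmann2018,Persiani2026}, and models with fewer modes have been used for the stability analysis of networks with random delays~\cite{Lee2015}. Exact sequences of LMIs are known for discrete-time systems under worst-case switching~\cite{Lee2006,Lima2025}. We know of no result that avoids the global mode set in the problem of~\cite{Zhuansun2013} with a guarantee on what is lost.

This paper addresses all three limitations, for inputs adapted to the mode process. Its central fact is Lemma~\ref{lem:local}. If given controllers achieve an $H_\infty$ level with margin $\delta$, this can be certified by Lyapunov matrices that depend only on the modes within a certain distance of each subsystem. The distance is polynomial in $1/\delta$, the local jump rate and the degree of the mode interaction graph. It does not otherwise depend on $N$, and no bound on the mixing time is needed. Theorem~\ref{thm:main} uses this fact to give a convex, necessary and sufficient condition for local controllers with memory. Theorem~\ref{thm:static} gives an exact condition and a global search procedure for the static controllers of~\cite{Zhuansun2013}. Theorem~\ref{thm:hard} shows that static design becomes hard when the local mode sets grow, whereas the LMIs for controllers with memory keep polynomial size at a fixed margin.

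Several tools are borrowed. The lossless S-procedure follows the shift argument of~\cite{Megretski1993}; see~\cite{Ugrinovskii2005} for jump systems. The estimate of the influence of distant modes adapts~\cite[Ch.~I]{Liggett1985}. Value functions are truncated to neighborhoods in networked Markov decision processes~\cite{Qu2022}, and Riccati recursions are truncated in time in~\cite{Lee2006}. Taking closed-loop responses as design variables is in the spirit of~\cite{Rantzer1994,Wang2019}, and our filter computes exponentially weighted iterated integrals~\cite{Fliess1981,Bloch2026}. Hardness results for other feedback problems appear in~\cite{Blondel1997,Lofberg2026,Ahmadi2026}.

Section II describes the mode process, and Section III poses the problem. Section IV contains the results and their proofs. Two examples are worked out in Section V, and Section VI concludes.

\emph{Notation}: $\mathbb{R}^+$ and $\mathbb{S}^+$ are the positive reals and the positive definite matrices. The symbol $\star$ marks a block fixed by symmetry, $\mathbf{1}$ is a column of ones, $1_{\{\cdot\}}$ is an indicator, and $a_+=\max(a,0)$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|y\|_P^2=y^TPy$, and $\|g\|_2^2=\E\int_0^\infty\|g(t)\|^2dt$.

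\section{Preliminaries}
Let $\cN=\{1,\ldots,N\}$ with $N\ge2$. Subsystem $i$ has a local mode $\eta_{i,t}$ in a set $\cM_i$ of $M_i$ elements. The global mode $\eta_t=(\eta_{1,t},\ldots,\eta_{N,t})$ is an irreducible time-homogeneous Markov chain on a set $\cM\subseteq\prod_i\cM_i$ in which every local mode occurs. We write its generator as a finite sum over \emph{moves} $m$:
\begin{equation}\label{eq:gen}
(\cQ P)(\mu)=\sum_m c_m(\mu)\,[P(T_m\mu)-P(\mu)].
\end{equation}
Each move has a support $\cV_m\subseteq\cN$. The map $T_m$ changes only the coordinates in $\cV_m$, and both their new values and the rate $c_m\ge0$ depend only on these coordinates. The rates and maps are defined on all of $\prod_i\cM_i$, and $T_m\mu\in\cM$ whenever $\mu\in\cM$ and $c_m(\mu)>0$. Every chain has this form, since $\cV_m=\cN$ is allowed.

Two subsystems are adjacent if they lie in a common support. Let $\cN_i^\rho$ be the ball of radius $\rho$ about $i$ in this graph, and choose constants
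\[
\Delta\ge\max_i|\cN_i^1|,\qquad q\ge\max\Big\{1,\ \max_i\sum_{m:\,i\in\cV_m}\max_\mu c_m(\mu)\Big\}.
\]
Then $|\cN_i^\rho|\le\Delta^\rho$. For instance, $q$ and $\Delta$ do not grow with $N$ when the units of a grid fail and recover at bounded rates that depend on their neighbors.

\begin{definition}
A function $P_i$ on $\cM$ has radius $\rho$ if $P_i(\mu)$ depends only on the modes $\mu_j$ with $j\in\cN_i^\rho$.
\end{definition}

All inputs are progressively measurable for the filtration of $\eta$ and locally square integrable in the mean. The space $L_2$ consists of those with $\|\cdot\|_2<\infty$. Expectations are conditional on the initial state and mode.

We use two standard facts about $\dot y=A(\eta_t)y+g$; see~\cite{Costa2013}. First, for $V=y^TP(\eta_t)y$, Dynkin's formula gives $\E V(t)-V(0)=\E\int_0^t\cL V\,ds$, where $\cL V=2y^TP\dot y+y^T(\cQ P)y$. Second, if every free response lies in $L_2$, then $A^TP+PA+\cQ P<0$ has a positive definite solution, so the zero-state map $g\mapsto y$ is bounded on $L_2$.

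We also use \emph{delays}. An input defined for the initial mode $\mu$ is delayed by keeping it zero until the first visit to $\mu$ after a time $T$, and then applying it to the restarted chain. By irreducibility and the strong Markov property, a delay preserves $\|\cdot\|_2$, whatever the new initial mode. It commutes with the zero-state map. By the Cauchy--Schwarz inequality, the inner product of a delayed $L_2$ signal with a fixed one tends to zero as $T\to\infty$.

\section{Problem Statement}
The $i$-th subsystem is
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x_i&=A_ix_i+B_iu_i+d_i,& d_i&=E_ir_i+F_i\xi_i+G_iw_i,\\
z_i&=C_ix_i+D_iu_i,& \zeta_i&=H_ix_i,
\end{aligned}
\end{equation}
where $x_i\in\mathbb{R}^{n_i}$ and every matrix is a function of $\eta_{i,t}$. The signals $u_i$, $w_i$, $\xi_i$ and $r_i$ are the control, the disturbance, the local uncertainty and the interconnection input. The outputs $z_i$ and $\zeta_i$ measure performance and drive the uncertainties. Subsystem $i$ is driven by those in a nonempty set $\cI_i\subseteq\cN\setminus\{i\}$, which is unrelated to the graph of Section II. The model of~\cite{Zhuansun2013} has $\cI_i=\cN\setminus\{i\}$.

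\begin{definition}[cf.~\cite{Xiong2009}]
Fix $\bar S_i,\tilde S_i\in\mathbb{S}^+$. The inputs $\xi,r$ are admissible if, along some sequence $t_l\to\infty$ and for all $i$,
\begin{equation}\label{eq:iqc}
\begin{aligned}
\E\int_0^{t_l}\big(\|\zeta_i\|^2-\|\xi_i\|^2\big)dt&\ge-x_{i0}^T\bar S_ix_{i0},\\
\E\int_0^{t_l}\Big(\sum_{j\in\cI_i}\|\zeta_j\|^2-\|r_i\|^2\Big)dt&\ge-x_{i0}^T\tilde S_ix_{i0}.
\end{aligned}
\end{equation}
\end{definition}

A \emph{local controller} is a system of any finite order of the form
\begin{equation}\label{eq:ctrl}
\dot\chi_i=A_i^c\chi_i+B_i^cx_i+L_i\dot x_i,\qquad u_i=C_i^c\chi_i+K_ix_i,
\end{equation}
whose matrices are functions of $\eta_{i,t}$ alone. Order zero gives the \emph{static gains} $u_i=K_i(\eta_{i,t})x_i$ of~\cite{Zhuansun2013}. No differentiation is needed to implement \eqref{eq:ctrl}. The variable $\chi_i-L_ix_i$ obeys an ordinary differential equation driven by $x_i$ between local jumps, and it changes by $[L_i(a)-L_i(b)]x_i$ at a jump from $a$ to $b$.

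With $y_i=[x_i^T\ \chi_i^T]^T$, $J_i=[I\ 0]$ and $\bB_i=[I\ L_i^T]^T$, the closed loop takes the form
\begin{equation}\label{eq:cl}
\dot y_i=\bA_iy_i+\bB_id_i+f_i,\qquad x_i=J_iy_i,\qquad u_i=\bK_iy_i,
\end{equation}
where $J_i\bA_i=A_iJ_i+B_i\bK_i$ and $J_i\bB_i=I$. The test input $f_i$ is zero unless stated otherwise. Symbols such as $y$, $z$ and $w$ denote the stacked vectors, except where we fix a subsystem and drop its index.

\begin{definition}\label{def:level}
The controllers achieve the level $\gamma>0$ if there are $c>0$ and $\gamma'\in(0,\gamma)$ such that, for every initial mode and all admissible $\xi,r$:
(a) $\|y\|_2\le c\|y_0\|$ when $w=0$;
(b) $\|z\|_2\le\gamma'\|w\|_2$ when $y_0=0$ and $w\in L_2$.
\end{definition}

\begin{definition}\label{def:margin}
Controllers that achieve the level $\gamma$ have margin $\delta\in(0,1]$ if $\|\bA_i\|,\|\bB_i\|,\|\bK_i\|\le1/\delta$ for all subsystems and modes, and
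\begin{equation}\label{eq:margin}
\|z\|_2^2+\delta\|y\|_2^2\le\gamma^2\|w\|_2^2+\delta^{-1}\|f\|_2^2
\end{equation}
for $y_0=0$, every initial mode, all $w,f\in L_2$ and all admissible $\xi,r\in L_2$.
\end{definition}

The margin is an input-output quantity and does not refer to any Lyapunov function. Lemma~\ref{lem:margin} shows that a positive margin always exists.

\begin{remark}
Property (a) is the robust stochastic stability of~\cite{Xiong2009,Ma2013}. By \eqref{eq:iqc} it puts both $y$ and $\dot y$ in $L_2$, so it implies mean square stability. Property (b) is the performance requirement of~\cite{Zhuansun2013}, imposed for all adapted inputs. That paper writes $w$ as a deterministic signal and the uncertainties as operators with restricted information. Our sufficiency statements cover these smaller classes, but necessity is claimed only for the adapted class. The orthogonality and stabilizability assumptions of~\cite{Zhuansun2013} are not needed.
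\end{remark}

\section{The Main Results}
We first analyze given controllers and then turn to design. For multipliers $\tau_i,\theta_i\in\mathbb{R}^+$, put
\begin{align*}
\sigma_i&=\tau_i+\sum_{j:\,i\in\cI_j}\theta_j,\qquad
\Omega_i=\theta_i^{-1}E_iE_i^T+\tau_i^{-1}F_iF_i^T+\gamma^{-2}G_iG_i^T,\\
\bW_i&=\bB_i\Omega_i\bB_i^T,\qquad
\bZ_i=(C_iJ_i+D_i\bK_i)^T(C_iJ_i+D_i\bK_i)+\sigma_iJ_i^TH_i^TH_iJ_i,\\
\cR_i(P)&=\bA_i^TP+P\bA_i+\cQ P+P\bW_iP+\bZ_i.
\end{align*}
Inequalities between such functions are understood at every $\mu\in\cM$, with local matrices evaluated at $\mu_i$.

\begin{lemma}\label{lem:suff}
If $P_i>0$ and $\cR_i(P_i)<0$ for all $i$, the controllers achieve the level $\gamma$. If also $\cR_i(P_i)+\delta P_i^2+\delta I\le0$ for all $i$, then \eqref{eq:margin} holds.
\end{lemma}
\begin{proof}
By completion of squares, $\cR_i(P_i)\le-\epsilon I$ is equivalent to
\begin{equation}\label{eq:diss}
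\cL(y_i^TP_iy_i)+\|z_i\|^2+\sigma_i\|\zeta_i\|^2+\epsilon\|y_i\|^2\le\theta_i\|r_i\|^2+\tau_i\|\xi_i\|^2+\gamma^2\|w_i\|^2
\end{equation}
for all values of the state and inputs. By strictness this holds with some $\epsilon>0$ and some $\gamma'<\gamma$ in place of $\gamma$. Sum over $i$, integrate to $t_l$, use \eqref{eq:iqc} and let $l\to\infty$. This gives $\|z\|_2^2+\epsilon\|y\|_2^2\le\gamma'^2\|w\|_2^2+c\|y_0\|^2$ for a constant $c$. The second claim follows in the same way from $2y_i^TP_if_i\le\delta\|P_iy_i\|^2+\delta^{-1}\|f_i\|^2$.
\end{proof}

In the next two proofs, $v_1,\ldots,v_{2N}$ denote the inputs $\xi_i$ and $r_i$. We write \eqref{eq:iqc} as $\E\int_0^{t_l}(\|\psi_j\|^2-\|v_j\|^2)dt\ge-s_j$, where $\psi_j$ is a mode dependent linear function of $y$. An $L_2$ trajectory is admissible if, for each $j$, either $v_j=0$ or $\|v_j\|_2^2<\|\psi_j\|_2^2+s_j$.

\begin{lemma}\label{lem:margin}
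Controllers that achieve the level $\gamma$ have some margin $\delta>0$.
\end{lemma}
\begin{proof}
Since $v=0$ is admissible, the zero-state map $(v,w,f)\mapsto y$ is bounded on $L_2$. Write $\psi_j(v,w,f)$ for the zero-state response. It suffices to treat one initial mode. We claim that for some $L$ and all $v\in L_2$,
\begin{equation}\label{eq:sg}
\|v\|_2\le L\max_j\big(\|v_j\|_2-\|\psi_j(v,0,0)\|_2\big)_+.
\end{equation}
Fix $y_0$ with every $x_{i0}\neq0$, so that every $s_j>0$. If \eqref{eq:sg} fails for all $L$, then by scaling there is, for each $R>0$, an input with $\|v\|_2=R$ and $\|v_j\|_2^2<\|\psi_j(v,0,0)\|_2^2+s_j$ for all $j$. After a long delay, the cross terms with the free response from $y_0$ are negligible, and the input is admissible from $y_0$. Property (a) and \eqref{eq:iqc} then bound $\|v\|_2$ independently of $R$, a contradiction.

Now let $y_0=0$, and let $v\in L_2$ be admissible for $(w,f)$. Then $\|v_j\|_2\le\|\psi_j(v,w,f)\|_2$. By \eqref{eq:sg} and linearity, $\|v\|_2$ and $\|y\|_2$ are $O(\|w\|_2+\|f\|_2)$. Given $\epsilon\in(0,1)$, Brouwer's fixed point theorem supplies $\alpha\in[0,1]^{2N}$ such that $v'_j=\alpha_jv_j$ satisfies
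\[
\|v'_j\|_2=\min\{\|v_j\|_2,\ (1-\epsilon)\|\psi_j(v',w,0)\|_2\}\quad\text{for all }j.
\]
Thus $v'$ is admissible for $(w,0)$. The triangle inequality gives
\[
\|v_j-v_j'\|_2=\|v_j\|_2-\|v'_j\|_2\le\|\psi_j(v-v',0,0)\|_2+O(\|f\|_2+\epsilon\|w\|_2).
\]
By \eqref{eq:sg}, $\|v-v'\|_2=O(\|f\|_2+\epsilon\|w\|_2)$. Apply (b) to $(v',w)$ and let $\epsilon\to0$. The original output then satisfies $\|z\|_2\le\gamma'\|w\|_2+O(\|f\|_2)$. Together with the bound on $\|y\|_2$, this gives \eqref{eq:margin} for small $\delta$.
\end{proof}

\begin{lemma}\label{lem:mult}
If the controllers have margin $\delta$, there are $\tau_i,\theta_i\in\mathbb{R}^+$ with the following property. For each $i$, each initial mode and all $g,f\in L_2$, the solution of $\dot y=\bA_iy+\bW_ig+f$, $y(0)=0$, satisfies
\begin{equation}\label{eq:dec}
\E\int_0^\infty y^T\big(\bZ_i+\tfrac\delta2I\big)y\,dt\le\E\int_0^\infty\big(g^T\bW_ig+\tfrac2\delta\|f\|^2\big)dt.
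\end{equation}
\end{lemma}
\begin{proof}
Fix an initial mode. For the moment, omit every channel whose output $\psi_j$ vanishes for all states and modes, and set its input to zero. On the $L_2$ inputs $(v,w,f)$, with $y_0=0$, consider the quadratic forms
\[
\phi_0=\|z\|_2^2+\delta\|y\|_2^2-\gamma^2\|w\|_2^2-\delta^{-1}\|f\|_2^2,\qquad \phi_j=\|\psi_j\|_2^2-\|v_j\|_2^2.
\]
Adding one input to a long delay of another shows that the closure of their joint range is a convex cone. By \eqref{eq:margin}, this cone misses the open positive orthant. Separation gives $\pi_j\ge0$, not all zero, with $\sum_{j\ge0}\pi_j\phi_j\le0$ for all inputs.

With $v=0$ and $w=0$, a suitable $f$ produces $y(t)=te^{-t}b$ for any vector $b$. For generic $b$ we then have $\phi_j>0$ for all $j\ge1$. Hence $\pi_0>0$, and we normalize $\pi_0=1$. Raising the other $\pi_j$ slightly makes them positive, at a cost of at most $\frac\delta2\|y\|_2^2$. The omitted inputs act as an additional term in $f$. They can be restored by replacing $\delta^{-1}$ with $2\delta^{-1}$ and giving them large multipliers, which costs nothing since their outputs vanish.

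Name the multipliers $\tau_i,\theta_i$. Excite subsystem $i$ only, with $r_i=\theta_i^{-1}E_i^T\bB_i^Tg$, $\xi_i=\tau_i^{-1}F_i^T\bB_i^Tg$ and $w_i=\gamma^{-2}G_i^T\bB_i^Tg$. This gives \eqref{eq:dec}. A delay transfers it to every other initial mode.
\end{proof}

The next lemma removes the global mode set from the problem. Define
\[
\kappa=600q^2\delta^{-3},\qquad p=20\kappa^2/\delta.
\]

\begin{lemma}\label{lem:local}
There is an integer $\rho_0=\rho_0(q,\Delta,\delta)$, bounded by a polynomial in $q$, $\Delta$ and $1/\delta$, such that the following holds. If the controllers have margin $\delta$, there are $\tau_i,\theta_i\in\mathbb{R}^+$ and functions $P_i$ of radius $\rho_0$ with
\begin{equation}\label{eq:cert}
0<P_i\le pI,\qquad\cR_i(P_i)\le-p^{-1}I,\qquad\|\bW_i\|,\|\bZ_i\|\le p.
\end{equation}
\end{lemma}
\begin{proof}
Take the multipliers of Lemma~\ref{lem:mult}, fix $i$ and drop its index. We bound the coefficients, construct a bounded solution, estimate its dependence on distant modes, and truncate it.

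\emph{Step 1.} Start in a global mode with local mode $a$. With probability at least $e^{-1}$, the local mode is constant on $[0,1/q]$. For a unit vector $b$, the trajectory $y(t)=(\min\{t,1/q-t\})_+\,b$ is produced by $g=0$ and an input $f$ that is supported on $[0,1/q]$ and has $\|f\|\le2/\delta$. Thus \eqref{eq:dec} gives
\[
\frac{b^T\bZ(a)b}{12eq^3}\le\frac{8}{q\delta^3}.
\]
Next let $b$ be a unit eigenvector of $\bW(a)$ with eigenvalue $\omega>0$. Take $f=0$, and apply $g=b/\omega$ until the earlier of $t_0=\delta/(2q)$ and the first local jump. We have $\|e^{\bA(a)t}-I\|\le e^{1/2}-1<2/3$ for $t\le t_0$. If no local jump occurs, then $\|y(t)\|\ge t/3$ on $[0,t_0]$. Hence $\delta t_0^3/(54e)\le t_0/\omega$. The two estimates give $\|\bZ\|,\|\bW\|\le\kappa$.

\emph{Step 2.} Put $Z'=\bZ+\frac\delta4I$, and let $\dot y=\bA y+\bW g$ with $y(0)=y_0$. Set $b(t)=(1-t)_+y_0$. Then $\tilde y=y-b$ starts at zero and obeys the equation of Lemma~\ref{lem:mult} with $f=1_{\{t\le1\}}y_0+\bA b$, so that $\|f\|_2\le2\|y_0\|/\delta$. Since $\|Z'\|\le2\kappa$,
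\[
y^TZ'y\le\tilde y^T\big(\bZ+\tfrac\delta2I\big)\tilde y+(16\kappa^2/\delta+2\kappa)\|b\|^2.
\]
Applying \eqref{eq:dec} with $g$ set to zero after time $t$, we obtain
\begin{equation}\label{eq:stor}
\E\int_0^t(y^TZ'y-g^T\bW g)\,ds\le p\|y_0\|^2.
\end{equation}
Consider the Riccati flow $\dot P_t=\cR(P_t)+\frac\delta4I$, $P_0=0$. While it exists, Dynkin's formula shows that the left side of \eqref{eq:stor} equals
\[
y_0^TP_t(\eta_0)y_0-\E\int_0^t\|g-P_{t-s}(\eta_s)y\|_{\bW}^2\,ds.
\]
The choices $g=0$ and $g=P_{t-s}y$ give $0\le P_t\le pI$, so the flow exists for all $t\ge0$. Let $T=8p/\delta$ and $\bar P=T^{-1}\int_0^TP_t\,dt$. The map $\cR$ is matrix convex because $\bW\ge0$. Therefore
\begin{equation}\label{eq:avg}
0\le\bar P\le pI,\qquad\cR(\bar P)\le P_T/T-\tfrac\delta4I\le-\tfrac\delta8I.
\end{equation}

\emph{Step 3.} We extend the flow to $\prod_j\cM_j$. In every term except $\cQ P$, replace $P$ by $P/\max\{1,\|P\|/p\}$, which is a $2$-Lipschitz function of $P$. The equation becomes
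\[
\dot P_t(\mu)=(\cQ P_t)(\mu)+h(\mu_i,P_t(\mu)),
\]
where $\ell=2\kappa p^2$ bounds both $\|h\|$ and its Lipschitz constant in $P$. The solution on $\cM$ is unchanged, since no move leaves $\cM$.

Let $o_j(P)$ be the maximum of $\|P(\mu)-P(\nu)\|$ over pairs in the product that differ only in coordinate $j$. Consider such a pair. A move with $j\notin\cV_m$ has the same rate at $\mu$ and $\nu$, and maps them to another such pair. In a short Euler step, these moves replace $P(\mu)-P(\nu)$ by a convex combination of such differences, so they do not increase $o_j$. A move with $j\in\cV_m$ contributes at most $2(\max c_m)\sum_{l\in\cV_m}o_l$ to the norm of the derivative of $P(\mu)-P(\nu)$. The upper right derivative along the flow therefore satisfies
\[
D^+o_j\le\ell o_j+2q\sum_{l\in\cN_j^1}o_l+2\ell\,1_{\{j=i\}}.
\]
For an integer $\rho\ge0$, let $\Sigma=\sum_j(2\Delta)^{\min\{\mathrm{dist}(i,j),\,\rho+1\}}o_j(P_t)$. Adjacent weights differ by a factor of at most $2\Delta$. Hence $D^+\Sigma\le\Lambda\Sigma+2\ell$ with $\Lambda=\ell+4q\Delta^2$. As $\Sigma(0)=0$, we get $\Sigma(t)\le2e^{\Lambda t}$. Each $o_j$ is a seminorm, so
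\begin{equation}\label{eq:tail}
\epsilon:=\sum_{j\notin\cN_i^\rho}o_j(\bar P)\le e^{\Lambda T}(2\Delta)^{-\rho}.
\end{equation}

\emph{Step 4.} For each pattern of modes on $\cN_i^\rho$ that occurs in $\cM$, choose one representative in $\cM$. For $\mu\in\cM$, let $P(\mu)$ be the value of $\bar P$ at the representative of its pattern. Then $P$ has radius $\rho$, $0\le P\le pI$, and $\|P-\bar P\|\le\epsilon$ on $\cM$.

The moves that meet $\cN_i^\rho$ have total rate at most $q\Delta^\rho$. They contribute at most $2q\Delta^\rho\epsilon$ to $\|\cQ(P-\bar P)\|$. Any other move leaves $P$ unchanged and changes $\bar P$ by at most $\sum_{j\in\cV_m}o_j(\bar P)$. These moves contribute at most $q\epsilon$ in total. By \eqref{eq:tail},
\[
\|\cR(P)-\cR(\bar P)\|\le(\ell+3q\Delta^\rho)\epsilon\le(\ell+3q)e^{\Lambda T}2^{-\rho}.
\]
This is at most $\delta/16$ for
\[
\rho=\rho_0:=\big\lceil\Lambda T/\ln2+\log_2\big(16(\ell+3q)/\delta\big)\big\rceil.
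\]
Then \eqref{eq:avg} gives $\cR(P)\le-\frac\delta{16}I\le-p^{-1}I$. Finally, $P(\mu)b=0$ would imply $b^T\cR(P)(\mu)b\ge0$. Hence $P>0$.
\end{proof}

To make the design convex, we attach a fixed filter to each subsystem. Choose an integer $k\ge1$ and put $\lambda=\lceil\sqrt k\,\rceil$. The filter has one block $\chi_s\in\mathbb{R}^{n_i}$ for each word $s$ over the alphabet $\cM_i$ with length $1\le|s|\le k$. In local mode $a$, with input $e\in\mathbb{R}^{n_i}$,
\begin{equation}\label{eq:filter}
\dot\chi_b=-\lambda\chi_b+1_{\{a=b\}}e,\qquad\dot\chi_{sb}=-\lambda\chi_{sb}+\lambda1_{\{a=b\}}\chi_s,\qquad b\in\cM_i,\quad|s|<k.
\end{equation}
We write \eqref{eq:filter} as $\dot\chi_i=\hat A_i(a)\chi_i+\hat B_i(a)e$.

\begin{theorem}\label{thm:main}
Let $\gamma>0$. Local controllers \eqref{eq:ctrl} that achieve the level $\gamma$ exist if and only if the following LMIs are feasible for some $\rho$ and $k$. The variables are functions $X_i:\cM\to\mathbb{S}^+$ of radius $\rho$, constant matrices $\Phi_i$, matrices $U_i(a)$ for $a\in\cM_i$, and scalars $\bar\tau_i,\bar\theta_i,\bar\sigma_i\in\mathbb{R}^+$. The constraints, for all $i\in\cN$, are
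\begin{equation}\label{eq:lmi}
\begin{bmatrix}
\hat A_i^TX_i+X_i\hat A_i+\cQ X_i&\star&\star&\star\\
\hat B_i^TX_i+A_i\Phi_i+B_iU_i-\Phi_i\hat A_i&\Omega_i-\Phi_i\hat B_i-\hat B_i^T\Phi_i^T&\star&\star\\
C_i\Phi_i+D_iU_i&0&-I&\star\\
H_i\Phi_i&0&0&-\bar\sigma_iI
\end{bmatrix}<0,
\end{equation}
\begin{equation}\label{eq:couple}
\begin{bmatrix}\bar\sigma_i&\bar\sigma_i\mathbf{1}^T\\ \star&\diag[\bar\tau_i,(\bar\theta_j)_{j:\,i\in\cI_j}]\end{bmatrix}\ge0,
\end{equation}
where $\Omega_i=\bar\theta_iE_iE_i^T+\bar\tau_iF_iF_i^T+\gamma^{-2}G_iG_i^T$. For any solution, the level $\gamma$ is achieved by the local controllers
\begin{equation}\label{eq:design}
\dot\chi_i=\hat A_i\chi_i+\hat B_i(\Phi_i\hat B_i)^{-1}\big[\dot x_i+x_i-\Phi_i(\hat A_i+I)\chi_i\big],\qquad u_i=U_i\chi_i.
\end{equation}

Moreover, if some local controllers achieve the level $\gamma$ with margin $\delta$, the LMIs are feasible for all $\rho\ge\rho_0$ and $k\ge16p^8$. These thresholds depend only on $q$, $\Delta$ and $\delta$.
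\end{theorem}

\begin{proof}
Put $\tau_i=\bar\tau_i^{-1}$ and $\theta_i=\bar\theta_i^{-1}$. By a Schur complement, \eqref{eq:couple} says that $\sigma_i\le\bar\sigma_i^{-1}$. Fix $i$ and drop its index. With $V=\chi^TX\chi$ and $\dot\chi=\hat A\chi+\hat Be$, inequality \eqref{eq:lmi} says that the quadratic form
\[
\Xi(V)=\cL V+\|(C\Phi+DU)\chi\|^2+\bar\sigma^{-1}\|H\Phi\chi\|^2-2e^T\hat d+e^T\Omega e
\]
is negative definite in $(\chi,e)$, where $\hat d=\Phi\dot\chi-(A\Phi+BU)\chi$. Step 1 proves sufficiency. Steps 2 and 3 prove the last assertion, which gives necessity by Lemma~\ref{lem:margin}.

\emph{Step 1.} The $(2,2)$ block of \eqref{eq:lmi} shows that $\Phi\hat B$ is invertible. So \eqref{eq:design} is well defined, has the form \eqref{eq:ctrl}, and reads $\dot\chi=\hat A\chi+\hat Be$ for a suitable $e$. Multiplying it by $\Phi$ shows that $\tilde x=x-\Phi\chi$ obeys $\dot{\tilde x}=-\tilde x$. The plant equations then give
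\[
d=\hat d-(I+A)\tilde x,\qquad z=(C\Phi+DU)\chi+C\tilde x,\qquad\zeta=H\Phi\chi+H\tilde x.
\]
Since $\Xi(V)$ is negative definite, Young's inequality provides $\epsilon,c>0$ such that
\[
\cL V+\|z\|^2+\sigma\|\zeta\|^2+\epsilon\|\chi\|^2\le2e^Td-e^T\Omega e+c\|\tilde x\|^2.
\]
Also $2e^Td-e^T\Omega e\le\theta\|r\|^2+\tau\|\xi\|^2+\gamma^2\|w\|^2$. Hence the positive definite form $y^TPy=V+c\|\tilde x\|^2$ satisfies \eqref{eq:diss} for some $\epsilon>0$. Thus $\cR(P)<0$, and Lemma~\ref{lem:suff} applies. Note that this $P$ has radius $\rho$.

\emph{Step 2.} Take controllers with margin $\delta$, and take the multipliers and $P$ of Lemma~\ref{lem:local}. Then $\bA$, $\bB$ and $\Omega=J\bW J^T$ have norm at most $p$. Let $k\ge16p^8$, so that $\lambda\ge4p^4$. Put $\bar\sigma=\sigma^{-1}$, $\beta=1/(2p^5)$ and $\Omega'=\Omega+\beta I$. Define
\[
Y_b=\bB(b)\Omega'(b),\qquad Y_{sb}=(I+\bA(b)/\lambda)Y_s,
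\]
let $Y$ be the block row of the $Y_s$, and set $\Phi=JY$ and $U(a)=\bK(a)Y$.

For the rest of the proof, write $y_l=\sum_{|s|=l}Y_s\chi_s$ and $y=\sum_{l=1}^ky_l=Y\chi$. By \eqref{eq:filter},
\begin{equation}\label{eq:cascade}
\dot y_l=-\lambda y_l+\lambda b_l,\qquad b_1=\bB\Omega'e/\lambda,\qquad b_{l+1}=(I+\bA/\lambda)y_l\quad(1\le l\le k).
\end{equation}
Summation gives $\dot y=\bA y+\bB\Omega'e-h$ with $h=(\lambda I+\bA)y_k$. Therefore $\hat d=\Omega'e-Jh$. For $V_1=y^TPy$ we obtain
\begin{align*}
\Xi(V_1)={}&y^T(\bA^TP+P\bA+\cQ P+\bZ)y+2y^TP\bB\Omega'e-e^T\Omega'e\\
&-\beta\|e\|^2-2y^TPh+2e^TJh.
\end{align*}
The first line is at most $y^T[\cR(P)+\beta P\bB\bB^TP]y\le-\|y\|^2/(2p)$. Young's inequality and $\|h\|\le2\lambda\|y_k\|$ now give
\begin{equation}\label{eq:V1}
\Xi(V_1)\le-\frac\beta2\|e\|^2+\Big(2p^3+\frac2\beta\Big)\|h\|^2\le-\frac\beta2\|e\|^2+\frac{12\lambda^2}\beta\|y_k\|^2.
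\end{equation}

\emph{Step 3.} We absorb the last term using the same $P$, so that the radius does not grow. Let $\alpha=1+1/(16p^2\lambda)$ and $V_2=\sum_{l=1}^k\alpha^{l-1}\|y_l\|_P^2$. From \eqref{eq:cascade},
\[
\cL\|y_l\|_P^2\le-\lambda\|y_l\|_P^2+\lambda\|b_l\|_P^2+y_l^T(\cQ P)y_l.
\]
Take the weighted sum and add the nonnegative term $\alpha^k\lambda\|b_{k+1}\|_P^2$. The terms that involve $y_l$ are $\alpha^{l-1}$ times
\begin{align*}
&y_l^T(\bA^TP+P\bA+\cQ P)y_l+\lambda^{-1}\|\bA y_l\|_P^2+(\alpha-1)\lambda\|b_{l+1}\|_P^2\\
&\qquad\le\Big(-\frac1p+\frac{p^3}\lambda+4p\lambda(\alpha-1)\Big)\|y_l\|^2\le-\frac{\|y_l\|^2}{2p}.
\end{align*}
The remaining term is $\lambda\|b_1\|_P^2\le4p^5\|e\|^2/\lambda\le p\|e\|^2$. Hence
\begin{equation}\label{eq:V2}
\cL V_2\le p\|e\|^2-\frac{\alpha^{k-1}}{2p}\|y_k\|^2.
\end{equation}
Since $k-1\ge\lambda^2/2$ and $\lambda\ge4p^4>10^{24}$, we have
\[
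\alpha^{k-1}\ge\exp\big(\lambda/(64p^2)\big)\ge\exp(\sqrt\lambda/32)\ge6\lambda^5\ge96p^2\lambda^2/\beta^2.
\]
So \eqref{eq:V1} and \eqref{eq:V2} give $\Xi(V_1+\frac\beta{4p}V_2)\le-\frac\beta4\|e\|^2$.

Finally, \eqref{eq:filter} shows that $V_3=\sum_s2^{-|s|}\|\chi_s\|^2$ satisfies $\cL V_3\le-\frac\lambda2V_3+\|e\|^2/(2\lambda)$. Define $X$ by
\[
\chi^TX\chi=V_1+\tfrac\beta{4p}V_2+\tfrac\beta4V_3.
\]
Then $X>0$, $X$ has radius $\rho_0$, and $\Xi(\chi^TX\chi)$ is negative definite.
\end{proof}

\begin{remark}\label{rem:size}
Only the moves that meet $\cN_i^\rho$ contribute to $\cQ X_i$. Thus \eqref{eq:lmi} depends only on the modes in $\cN_i^{\rho+1}$, and it is imposed once for each pattern of these modes that occurs in $\cM$. We regard the list of patterns as given; if $\cM$ is the full product, all patterns occur. With $\bar M=\max_iM_i$, there are at most $N\bar M^{\Delta^{\rho+1}}$ such LMIs, and controller $i$ has order at most $kn_i\bar M^k$. Subsystems are coupled only by the $N$ scalar constraints \eqref{eq:couple}. For fixed $q$, $\Delta$ and $\delta$, the total size of \eqref{eq:lmi} is therefore linear in $N$ and polynomial in $\bar M$ and the subsystem dimensions. The thresholds in the theorem are far too large to serve as design values. In use one would increase $\rho$ and $k$ from small values, since every feasible pair yields valid controllers.
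\end{remark}

We now consider static gains. For them, $\cR_i(P_i)<0$ reads
\begin{multline}\label{eq:static}
(A_i+B_iK_i)^TP_i+P_i(A_i+B_iK_i)+\cQ P_i+P_i\Omega_iP_i\\
+(C_i+D_iK_i)^T(C_i+D_iK_i)+\sigma_iH_i^TH_i<0.
\end{multline}
For fixed $K_i$ and $\theta=(\theta_1,\ldots,\theta_N)$, a Schur complement turns this into an LMI in $(P_i,\tau_i)$. A joint grid search over all subsystems would take time exponential in $N$. The following procedure avoids it.

Given $\delta$, let $h=1/(8p^3)$. Let $\mathcal{K}_i$ be a finite $h$-net, in the norm $\max_a\|K_i(a)\|$, of the gains of norm at most $1/\delta$. Let $\Theta$ be the geometric sequence with first term $h\delta^2/N$ and ratio $1+h$, stopped at its first term above $p^3$. Subsystem $i$ \emph{passes} at $\theta\in\Theta^N$ if \eqref{eq:static} holds for some $K_i\in\mathcal{K}_i$, some $\tau_i>0$ and some $P_i>0$ of radius $\rho_0$.
\begin{enumerate}
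\item Set every $\theta_i$ to the first element of $\Theta$.
\item If all subsystems pass, return their gains.
\item Otherwise choose a subsystem $i$ that fails. If $\theta_i$ is the last element of $\Theta$, stop. If not, raise $\theta_i$ to the next element and return to step 2.
\end{enumerate}

\begin{theorem}\label{thm:static}
(a) Static gains achieve the level $\gamma$ if and only if \eqref{eq:static} holds for all $i$ with some $P_i>0$ and $\tau_i,\theta_i\in\mathbb{R}^+$. If the gains have margin $\delta$, each $P_i$ can be taken of radius $\rho_0$.

(b) Suppose that $\|B_i\|,\|D_i\|\le1/\delta$ and $\delta\le\max_a\|H_i(a)\|\le1/\delta$ for all $i$. Any gains returned by the procedure achieve the level $\gamma$, and gains are returned whenever some static gains achieve this level with margin $\delta$. For fixed $q$, $\Delta$, $\delta$, $\bar M$ and subsystem dimensions, the procedure solves $O(N^2\log N)$ LMI problems of size independent of $N$.
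\end{theorem}
\begin{proof}
Part (a) follows from Lemmas~\ref{lem:suff}, \ref{lem:margin} and \ref{lem:local}. It shows that any returned gains are valid.

Suppose static gains with margin $\delta$ exist, and take the certificate \eqref{eq:cert}. For $i\in\cI_j$ we have $\theta_jH_i^TH_i\le\bZ_i$, so $\theta_j\le p/\delta^2\le p^3$. Round each $\theta_j$ up to $\theta_j^*\in\Theta$. This does not increase $\Omega_i$, and it increases $\sigma_iH_i^TH_i$ by at most $(ph+h)I$. Round $K_i$ to $\mathcal{K}_i$. Since $\|C_i+D_iK_i\|^2\le p$, this changes the left side of \eqref{eq:static} by at most $5p^2h$ in norm. The total increase is at most $7p^2hI<p^{-1}I$. Hence all subsystems pass at $\theta^*$.

We claim that $\theta\le\theta^*$ componentwise throughout the procedure. This is true initially. If $\theta\le\theta^*$ and $\theta_i=\theta_i^*$, then subsystem $i$ passes at $\theta$, because $\Omega_i$ is unchanged and $\sigma_i$ is no larger. So a failing subsystem has $\theta_i<\theta_i^*$, and raising $\theta_i$ preserves the claim. The procedure therefore never stops in step 3.

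In every case there are at most $N|\Theta|$ rounds, each with at most $\sum_i|\mathcal{K}_i|$ LMI problems, and $|\Theta|=O(\log N)$.
\end{proof}

\begin{remark}\label{rem:source}
Both theorems contain~\cite[Theorem 1]{Zhuansun2013}. In the notation of that paper, put $P_i=\bar X_i$ and $\tilde K_i=-R_i^{-1}B_i^TP_i$. Its Assumption 1 is $D_i^TC_i=0$ and $R_i=D_i^TD_i>0$. The terms of \eqref{eq:static} that contain $K_i$ then equal
\[
-P_iB_iR_i^{-1}B_i^TP_i+(K_i-\tilde K_i)^TR_i(K_i-\tilde K_i).
\]
Conditions (10) and (11) of that paper bound the second summand by $\tilde\beta_iI$. Its conditions (9), (12) and (13) then give \eqref{eq:static}.
\end{remark}

The bound on $\bar M$ in Theorem~\ref{thm:static}(b) matters, as the last theorem shows.

\begin{theorem}\label{thm:hard}
There are constants $\gamma$, $\delta$ and $q$ for which it is NP-hard to distinguish between the following cases:
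\begin{itemize}
\item[(Y)] some static gains achieve the level $\gamma$ with margin $\delta$;
\item[(N)] no static gains make the system mean square stable.
\end{itemize}
This holds for $N=2$, $n_i\le2$, scalar controls, no uncertainty, and $(A_i,B_i)$ stabilizable in every mode.
\end{theorem}
\begin{proof}
We reduce from monotone 3SAT, which is NP-complete~\cite{Garey1979}. Each clause has at most three distinct literals, either all positive or all negative.

\emph{Step 1: construction.} Take $E_i=F_i=H_i=0$, $z_i=u_i$ and $G_1=I_2$. Subsystem 2 is $\dot x_2=-x_2$, and its local mode identifies the global mode. Subsystem 1 has one local mode for each literal, with $A_1=-I$. We take $B_1=[0\ 1]^T$ for positive literals and $B_1=[1\ 0]^T$ for negative ones. Name the gain entries so that $B_1K_1$ is, respectively,
\[
\begin{bmatrix}0&0\\ \alpha&\beta\end{bmatrix}\quad\text{or}\quad\begin{bmatrix}\beta&\alpha\\0&0\end{bmatrix}.
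\]
A \emph{test} is a set $S$ of $n\le3$ literals together with a matrix $T$ with $\tr T<-2n$. Its test matrix is $T+\sum_{a\in S}B_1(a)K_1(a)$. For positive literals, $c_1\ne0$ and $|c_2|\le1$, the choice
\[
T=\begin{bmatrix}c_2&-c_1\\(c_0+8c_2)/c_1&-8\end{bmatrix}
\]
gives the test matrix the determinant $c_0+c_1\sum_S\alpha_a+c_2\sum_S\beta_a$. Exchanging the two coordinates does the same for negative literals. We use the tests with the following determinants:
\begin{itemize}
\item[(i)] $1+\alpha_a$ and $(20-\alpha_a)/30\pm\beta_a$, for each literal $a$;
\item[(ii)] $\sum_{a\in S}\alpha_a-15$, for each clause $S$;
\item[(iii)] $(3-\beta_a)(3-\beta_{\bar a})-\alpha_a\alpha_{\bar a}$, for each complementary pair $S=\{a,\bar a\}$, obtained with $T=-3I$.
\end{itemize}

Each test receives two further local modes, with $B_1=0$ and
\[
A_1=\tfrac12(T+nI)\pm c\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
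\]
Both matrices are Hurwitz for a large constant $c$. The test also receives a group of $n+2$ global modes, one for each of these two local modes and one for each literal in $S$. The closed-loop matrices $\bA_\mu$ of the group add up to the test matrix. Let $\bar A$ be their average.

The chain jumps between any two modes of a group at rate $\omega$. From each mode it also jumps at rate $1/\omega$ to a fixed mode of the next group, in cyclic order. It is irreducible and can be written with five moves, so we may take $q=4\omega+1$ for $\omega\ge1$. Only finitely many types of group occur. Thus the large integer $\omega$ needed below does not depend on the formula, and the reduction is polynomial.

\emph{Step 2: satisfiable formulas give (Y).} Set $\alpha_a=16$ for true literals, $\alpha_a=0$ for false ones, and every $\beta_a=0$. Each test matrix has negative trace and positive determinant, so it is Hurwitz. On each group, solve $\bar A^TP_0+P_0\bar A=-I$ and put
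\[
P(\mu)=P_0+\frac{\bA_\mu^TP_0+P_0\bA_\mu+I}{(n+2)\omega}.
\]
The numerators have zero mean over the group. Hence $\bA^TP+P\bA+\cQ P=-I+O(1/\omega)$, and $P>0$ for large $\omega$. A constant multiple of $P$ satisfies both inequalities of Lemma~\ref{lem:suff}, for a large constant $\gamma$ and a small constant $\delta$. Subsystem 2 satisfies them with $K_2=0$ and $P_2=1$.

\emph{Step 3: stabilizing gains give a satisfying assignment.} Start the chain in a given group. Consider the expectations of $x_1(t)$ on the events that $\eta_t=\mu$ and the group has not yet been left. They obey a linear differential equation with matrix
\[
\mathcal{A}=\diag[\bA_\mu]-\omega^{-1}I+\omega\big(\mathbf{1}\mathbf{1}^T-(n+2)I\big)\otimes I_2.
\]
Mean square stability makes them tend to zero for every initial condition. So $\mathcal{A}$ is Hurwitz, and $\det\mathcal{A}>0$ because its order is even. In an orthonormal basis whose first vector is proportional to $\mathbf{1}$, the last term of $\mathcal{A}$ is $\diag[0,-(n+2)\omega I_{2n+2}]$, and the leading block of the first term is $\bar A$. Consequently
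\[
\det\mathcal{A}/((n+2)\omega)^{2n+2}\longrightarrow\det\bar A\qquad(\omega\to\infty),
\]
coefficientwise as a polynomial in the gains.

In a test of type (i) the gain occupies one row of $\mathcal{A}$, so this polynomial is affine. The three limiting inequalities describe the triangle $\alpha_a>-1$, $|\beta_a|<(20-\alpha_a)/30$. For large $\omega$ the actual inequalities describe a nearby triangle, and hence $|\alpha_a|<21$ and $|\beta_a|<1$. On this bounded set the convergence is uniform for the other tests. For large $\omega$, we get $\sum_S\alpha_a>14$ for each clause and $\alpha_a\alpha_{\bar a}<17$ for each pair. Thus the literals with $\alpha_a>4.5$ meet every clause and contain no complementary pair. The formula is satisfiable.
\end{proof}

\begin{remark}
In case (Y), the LMIs of Theorem~\ref{thm:main} are feasible with $\rho=1$ and a constant $k$. By Remark~\ref{rem:size} they have polynomial size. So controllers with memory are obtained from a convex problem of polynomial size on the very instances that make static design hard.
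\end{remark}

\section{Numerical examples}
Both examples can be checked by hand. In each, $E_i=F_i=H_i=0$, and the subsystems $i\ge2$ are $\dot x_i=-x_i$, $z_i=u_i$.

The first example shows that the improvement over~\cite{Zhuansun2013} can be an arbitrarily large factor. Let $N=2$ and $s\ge2$. There are six global modes, identified by the local mode of subsystem 2. Subsystem 1 is scalar, with $z_1=[cx_1\ \ u_1]^T$ and the following data.
\begin{center}
\begin{tabular}{c|cccccc}
\hline
global mode&1&2&3&4&5&6\\
\hline
local mode&1&1&2&3&4&5\\
$A_1$&0&0&$-1/2$&$-1/2$&$-1/2$&$-1/2$\\
$B_1$&1&1&0&0&0&0\\
$G_1$&0&0&$s$&1&0&0\\
$c$&0&0&0&0&$s$&0\\
\hline
\end{tabular}
\end{center}
The nonzero transition rates are $q_{16}=s^3$, $q_{25}=q_{31}=q_{42}=q_{56}=1$, $q_{63}=1/2$ and $q_{64}=s^{-5}/2$. Let the gain be $-g$ in local mode 1 and zero elsewhere, and write $p_\mu=P_1(\mu)$. Then \eqref{eq:static} becomes
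\begin{align*}
g^2-2gp_1+s^3(p_6-p_1)&<0,& g^2-2gp_2+p_5-p_2&<0,\\
p_1-2p_3+s^2p_3^2/\gamma^2&<0,& p_2-2p_4+p_4^2/\gamma^2&<0,\\
p_6-2p_5+s^2&<0,& -p_6+\tfrac12(p_3-p_6)+\tfrac12s^{-5}(p_4-p_6)&<0.
\end{align*}
The values $g=s$ and $(p_1,\ldots,p_6)=(2/s,\,s,\,2/s,\,s,\,s^2,\,1/s)$ satisfy these inequalities for every $\gamma>\sqrt{2s}$.

By Remark~\ref{rem:source}, any solution of the conditions of~\cite{Zhuansun2013} satisfies the same inequalities. They imply
\[
p_1<\gamma^2/s^2,\qquad p_2<\gamma^2,\qquad s^2/2<p_5<(2g+1)p_2.
\]
Global mode 2 has $s^{-2}$ times the stationary probability of mode 1. The averaging rule of~\cite{Zhuansun2013} therefore gives $g=(p_1+s^{-2}p_2)/(1+s^{-2})<2\gamma^2/s^2$. These bounds are incompatible when $\gamma\le s/2$. For $s=800$, Theorem~\ref{thm:static} certifies every level above $40$, while the earlier theorem certifies none up to $400$.

The second example shows that the radius must grow at least like a power of $1/\delta$. A token moves around a ring of $N\ge3$ subsystems, from $j$ to $j+1$ at rate 1. Each local mode records whether the subsystem holds the token, so $q=2$ and $\Delta=3$. Subsystem 1 is scalar, with $A_1=-1$ while it holds the token and $A_1=0$ otherwise. Its other matrices vanish.

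Use zero gains, and let $P_1=2N+2n$ when the token is $n\in\{0,\ldots,N-1\}$ steps from reaching subsystem 1. Then $\cR_1(P_1)\le-2$ and $P_1\le4N$. With $P_i=1$ for $i\ge2$, Lemma~\ref{lem:suff} gives the margin $\delta=1/(16N^2)$.

Suppose $2\rho+3\le N$. In some global mode, the only possible move then avoids $\cN_1^\rho$, and $\cQ P=0$ there for every $P$ of radius $\rho$. The inequality $\cR_1(P)<0$ with $P>0$ would make $\bA_1$ Hurwitz in this mode. This is impossible for any controller, since the first row of $\bA_1$ is zero. By Step 1 of the proof of Theorem~\ref{thm:main}, \eqref{eq:lmi} is infeasible for every $k$. Hence a radius greater than $\delta^{-1/2}/8-3/2$ is needed, and the polynomial bound on $\rho_0$ cannot be replaced by a logarithmic one.

\section{Conclusions}
For adapted disturbances and uncertainties, the existence of finite-order linear local mode dependent $H_\infty$ controllers has been characterized by a family of LMIs without rank constraints. For subsystems of bounded size, with bounded local rates and interaction degree and a fixed margin, the number of these LMIs is linear in the number of subsystems. Static gains have an exact condition as well. Under additional norm bounds it is solved by polynomially many LMI problems of bounded size, but it is NP-hard when the local mode sets may grow. The proved bounds on the radius and the filter depth are very large, and their optimal dependence on the margin remains open.

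\begin{thebibliography}{99}
\bibitem{Ugrinovskii2005}
Ugrinovskii, V.A., Pota, H.R.: `Decentralized control of power systems via robust control of uncertain Markov jump parameter systems', \emph{Int. J. Control}, 2005, 78, (9), pp. 662--677

\bibitem{Li2007}
Li, L., Ugrinovskii, V.A., Orsi, R.: `Decentralized robust control of uncertain Markov jump parameter systems via output feedback', \emph{Automatica}, 2007, 43, (11), pp. 1932--1944

\bibitem{Xiong2009}
Xiong, J., Ugrinovskii, V.A., Petersen, I.R.: `Local mode dependent decentralized stabilization of uncertain Markovian jump large-scale systems', \emph{IEEE Trans. Autom. Control}, 2009, 54, (11), pp. 2632--2637

\bibitem{Zhuansun2013}
Zhuansun, G., Xiong, J.: `Local mode dependent decentralized $H_\infty$ control of uncertain Markovian jump large-scale systems', arXiv:1307.2381, 2013

\bibitem{Ma2013}
Ma, S., Xiong, J., Ugrinovskii, V.A., Petersen, I.R.: `Robust decentralized stabilization of Markovian jump large-scale systems: a neighboring mode dependent control approach', arXiv:1306.5836, 2013

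\bibitem{doVal2002}
do Val, J.B.R., Geromel, J.C., Gon\c{c}alves, A.P.C.: `The $H_2$-control for jump linear systems: cluster observations of the Markov state', \emph{Automatica}, 2002, 38, (2), pp. 343--349

\bibitem{Stadtmann2018}
Stadtmann, F., Costa, O.L.V.: `Exponential hidden Markov models for $H_\infty$ control of jumping systems', \emph{IEEE Control Syst. Lett.}, 2018, 2, (4)

\bibitem{Persiani2026}
Persiani, C.A.F., Padmanabhan, R., Ornik, M., Terra, M.H.: `Control of Markov jump linear systems with uncertain lumpable cluster observations', arXiv:2610.02573, 2026

\bibitem{Lee2015}
Lee, K., Bhattacharya, R.: `Stability analysis of large-scale distributed networked control systems with random communication delays: a switched system approach', arXiv:1503.03047, 2015

\bibitem{Lee2006}
Lee, J.-W., Dullerud, G.E.: `Optimal disturbance attenuation for discrete-time switched and Markovian jump linear systems', \emph{SIAM J. Control Optim.}, 2006, 45, (4), pp. 1329--1358

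\bibitem{Lima2025}
Alves Lima, T., Della Rossa, M., Girard, A.: `Feedback stabilization of switched systems under arbitrary switching: a convex characterization', arXiv:2506.03759, 2025

\bibitem{Megretski1993}
Megretski, A., Treil, S.: `Power distribution inequalities in optimization and robustness of uncertain systems', \emph{J. Math. Syst. Estim. Control}, 1993, 3, (3), pp. 301--319

\bibitem{Liggett1985}
Liggett, T.M.: \emph{Interacting Particle Systems} (Springer, 1985)

\bibitem{Qu2022}
Qu, G., Wierman, A., Li, N.: `Scalable reinforcement learning for multiagent networked systems', \emph{Oper. Res.}, 2022, 70, (6), pp. 3601--3628

\bibitem{Rantzer1994}
Rantzer, A., Megretski, A.: `A convex parameterization of robustly stabilizing controllers', \emph{IEEE Trans. Autom. Control}, 1994, 39, (9), pp. 1802--1808

\bibitem{Wang2019}
Wang, Y.-S., Matni, N., Doyle, J.C.: `A system-level approach to controller synthesis', \emph{IEEE Trans. Autom. Control}, 2019, 64, (10), pp. 4079--4093

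\bibitem{Fliess1981}
Fliess, M.: `Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives', \emph{Bull. Soc. Math. France}, 1981, 109, pp. 3--40

\bibitem{Bloch2026}
Bloch, A., Walker, B., Mouterde, J., Morley, S., Cohen, S.N., Lyons, T.: `Extending SSMs with the exponentially weighted signature', arXiv:2603.19198, 2026

\bibitem{Blondel1997}
Blondel, V., Tsitsiklis, J.N.: `NP-hardness of some linear control design problems', \emph{SIAM J. Control Optim.}, 1997, 35, (6), pp. 2118--2127

\bibitem{Lofberg2026}
L\"ofberg, J.: `Static output-feedback stabilization is NP-hard', arXiv:2609.16886, 2026

\bibitem{Ahmadi2026}
Ahmadi, A.A., Chaudhry, A., Narang, I., Tang, Y.: `Complexity of output feedback stabilization', arXiv:2609.20636, 2026

\bibitem{Costa2013}
Costa, O.L.V., Fragoso, M.D., Todorov, M.G.: \emph{Continuous-Time Markov Jump Linear Systems} (Springer, 2013)

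\bibitem{Garey1979}
Garey, M.R., Johnson, D.S.: \emph{Computers and Intractability: A Guide to the Theory of NP-Completeness} (Freeman, 1979)
\end{thebibliography}
\end{document}
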